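# Tight Bounds on Backfire in an Online Data Market with Transfer Between Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring demographically balanced training data can *backfire*: a data market that would otherwise operate may fail to form. Chaintreau, Maio, and Ziani showed that requiring equal shares never backfires if the market already produces data for every group. They assume that no learning transfers between groups, and suggest that this overstates the cost of fairness.

We determine how far this guarantee can be pushed, keeping their common power-law learning curve, with exponent $\beta$, and their common linear costs. Under linear transfer the guarantee fails for every target chosen without knowing the costs. In the worst case, a market that produces data for all $k$ groups must grow by a factor $(1+\beta+o(1))\ln k$ before it can bear the best such target. For symmetric transfer the leading constant is exactly halved. Single-seller markets attain both bounds.

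Without transfer, we replace their polynomial bound for unequal shares with a tight logarithmic one. We also give an intervention that never backfires and balances the training set once the market is large enough. Its threshold is worst-case optimal among monotone, unsubsidized Shapley rules that do not observe costs.

## 1 Introduction

A marketplace for training data can insist that every demographic group be represented. The sellers must then pay for samples they would not have chosen to produce, and they may leave instead.

Chaintreau, Maio, and Ziani [1] study this tension in a model where the marketplace announces a target share for each group. Every target backfires in some market, but enough growth in demand removes the risk. They also identify one safe case. If the market *fully forms*, meaning that it produces samples of every group when left alone, then the uniform target never backfires. No other target has this property.

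These results assume that a sample helps only its own group. That looks conservative, because transfer makes every dataset more valuable. The authors informally suggest as much, and propose exploiting transfer in emerging markets. However, transfer also changes which markets fully form, and it makes equal numbers of samples unequally informative.

We therefore ask a quantitative question: *By what factor must a market that already serves every group grow before it can bear a balance requirement?*

**Summary of contributions.** We work in the quasi-symmetric setting of [1], with $k$ groups and learning exponent $\beta$.

- **Skewed targets.** Without transfer, suppose the largest target share is $K$ times the smallest. Growth by a factor $1+(1+\beta)^{-1/\beta}\ln K$ suffices, and with many groups this is tight up to the additive 1. The condition in [1] requires a factor above $kK^{1+\beta}$.
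- **No target is safe under transfer.** This is our main result. With linear transfer, the best target needs growth $(1+\beta+o(1))\ln k$ in the worst case, and half of that when transfer is symmetric. The lower bounds use one seller. They hold even if the target is randomized and chosen knowing everything except the costs. The order $\log k$ persists for any fixed number of sellers, and when every group already has 99% of the attainable accuracy.
- **The price of removing backfire.** Capping the revenue of unbalanced data never backfires, with or without transfer. It yields a balanced training set whenever balanced production can leave the sellers more than a $\beta/(1+\beta)$ share of the potential value. No monotone, unsubsidized, cost-oblivious Shapley rule that never backfires can guarantee balance at a smaller share.

**Paper Organization.** Section (2) reviews earlier work, Section (3) gives the model, and Section (4) characterizes market formation. Sections (5), (6), and (7) present the three contributions in order. Section (8) discusses limitations. Proofs are in the appendix.

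## 2 Related Literature

The closest work is [1], which builds on the marketplace of Agarwal et al. [2]. We sharpen its Theorem 5.4, show that its Theorem 5.2 does not survive transfer, and find the price of escaping its Theorem 5.1. Later work on data markets studies oligopoly pricing [3] and creators' incentives [4]. We know of no later bounds on backfire.

Measuring transfer in effective samples follows Hernandez et al. [5], and recent scaling laws estimate transfer between languages and modalities [6, 7]. Our transfer matrices are those that Blum et al. [8] use for linear utilities in federated learning. They prove $\Omega(\sqrt k)$ gaps between optimal and stable sample allocations, in a model without payments.

We borrow three ideas. Shapley payments have a potential [9], so they induce a potential game [10]. Our averaging inequality, Fact (A.1), adapts the logarithmic guarantee for pricing with a known range of values, and its equal-revenue worst case [11]. The lower bound in Section (7) is an information-rent argument in the manner of Baron and Myerson [12].

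## 3 Online Data Market Model

### 3.1 Datasets, learning, and transfer

There is a set $G$ of $k\ge2$ groups. A dataset is a vector $x\in\mathbb R_{\ge0}^G$, and $\|x\|$ denotes the sum of the coordinates. All tasks share the learning curve $(Z-\alpha y^{-\beta})_+$, with $\beta>0$. Choosing units for samples and accuracy, we write it as

$$\mathcal G(y)=(1-y^{-\beta})_+ .$$

**Definition 3.1.** (Transfer matrix) A *transfer matrix* is a matrix $A\in[0,1]^{G\times G}$ with unit diagonal. A dataset $x$ gives group $g$ the *exposure* $(Ax)_g$ and the accuracy $\mathcal G((Ax)_g)$.

The model of [1] is the case $A=I$. We use the notation

$$q(y)=\frac{\mathcal G(y)}{y},\qquad m=(1+\beta)^{1/\beta},\qquad \Lambda=(1+\beta)m,\qquad c=\frac\beta\Lambda .$$

Here $c$ is the constant $c_{\mathcal G}$ of [1]. Direct calculation gives the following.

**Fact 3.1.** The curve $\mathcal G$ is $\beta$-Lipschitz, and strictly concave on $[1,\infty)$. The function $q$ vanishes on $(0,1]$, strictly increases on $[1,m]$, and then decreases. Moreover,

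$$q(m)=\mathcal G'(m)=c,\qquad \mathcal G(m)=cm=\frac{\beta}{1+\beta}=\int_0^\infty q(y)\frac{dy}y,$$

and for $0<\eta\le1$,

$$\max_{y\ge0}\,\{\mathcal G(y)-\eta cy\}=1-\eta^{\beta/(1+\beta)}. \tag{1}$$

### 3.2 Buyers, sellers, and the marketplace

As in [1], buyers bid truthfully. For each group, the marketplace chooses the reserve price that maximizes the price times the number of buyers who meet it. This maximum is the group's *potential economic value* $\rho_g\ge0$, and we assume $\rho\ne0$. Transfer affects neither choice, because all served buyers receive the same accuracy for a given group. A dataset earns the revenue

$$R(x)=\sum_{g\in G}\rho_g\,\mathcal G((Ax)_g).$$

There are $M$ sellers with a common vector $\kappa>0$ of costs per sample. Seller $j$ produces $x^{(j)}$, and a coalition $T$ holds $x^{(T)}=\sum_{j\in T}x^{(j)}$. Revenue is divided by the Shapley value, so seller $j$ has utility

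$$\sum_{T\subseteq[M]\setminus\{j\}}c_T\left(R(x^{(T\cup\{j\})})-R(x^{(T)})\right)-\kappa^\top x^{(j)},\qquad c_T=\frac{|T|!\,(M-|T|-1)!}{M!}. \tag{2}$$

The weights $c_T$ sum to 1. An *equilibrium* is a pure Nash equilibrium of this game, and $X=x^{([M])}$ denotes its aggregate dataset.

### 3.3 Fairness in the data market

A *target* is a vector $\gamma>0$ with $\|\gamma\|=1$. The uniform target is $u=\mathbf 1/k$. In the *baseline scenario* sellers may produce any dataset. In the *intervention scenario* they may produce only multiples of $\gamma$.

**Definition 3.2.** (Formation and backfire [1]) The market *forms* if some equilibrium has $X\ne0$. It *fully forms* if some baseline equilibrium has $X_g>0$ for all $g$. An intervention *backfires* if the market forms without it but not with it.

## 4 Data market equilibria

The equilibrium quantities in [1, Lemmas 4.1 and 4.2] come from differentiating along symmetric profiles. For $M\ge2$ this maximizes joint rather than individual profit, so we do not use them. We need only the following criterion, which confirms the baseline formation threshold $\kappa_g\le c\rho_g$ of [1].

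**Lemma 4.1.** (Formation) Consider either scenario, with $R$ in (2) replaced by a function $F$ with $F(0)=0$. Every equilibrium satisfies $F(X)\ge\kappa^\top X$. If $F$ is bounded and continuous, and some permitted $x\neq0$ has $F(x)\ge\kappa^\top x$, then the market forms.

We prove this in Appendix (A.1). It lets us measure how far a market is from bearing a target.

**Definition 4.1.** (Growth factor) The *growth factor* of a target $\gamma$ in a given market is

$$S(\gamma)=\frac{\kappa^\top\gamma}{\max_{n>0}R(n\gamma)/n}.$$

Suppose all values $\rho_g$ are multiplied by $s$, for instance by replicating the buyers. By Lemma (4.1), the market then forms under $\gamma$ exactly when $s\ge S(\gamma)$. In this language, [1, Theorem 5.2] says that $S(u)\le1$ in every fully-forming market without transfer.

## 5 Skewed targets need only logarithmic growth

We begin without transfer. The *skew* of a target is $K=\max_g\gamma_g/\min_g\gamma_g$. The sufficient condition of [1, Theorem 5.4] amounts to $S(\gamma)\le r\,k\,K^{1+\beta}$, where $r=\max_{g,h}\rho_g/\rho_h$. The true dependence on $K$ is exponentially smaller, and $r$ plays no role.

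**Theorem 5.1.** Let $A=I$ and let $M$ be arbitrary. In every fully-forming market, every target of skew $K$ satisfies

$$S(\gamma)\le\min\left\{k,\ 1+\frac{\ln K}{m}\right\}.$$

For every $k\ge2$ and $K>1$, some target of skew $K$ and some fully-forming market satisfy

$$S(\gamma)\ge\left(\frac1k+\frac m{\ln K}\right)^{-1}.$$

We prove this in Appendix (A.3). Setting $K=1$ recovers the safety of the uniform target. As $k\to\infty$ the gap between the bounds tends to 1, and as $K\to\infty$ both bounds tend to $k$.

## 6 Transfer can make every target backfire

Does ruling out transfer overstate the cost of fairness? For a fixed market, it can understate it almost as much as possible.

**Example 6.1.** (Weak transfer) Take one buyer and one seller, so that total surplus is the seller's profit. Let $\rho=(1,\xi)$, let $\kappa=\eta c\rho$ with $\eta<1$, and let $A_{12}=A_{21}=t$.

If $t=0$, the seller solves the same problem for both groups, and the uniform target costs nothing. If $t>0$, then by (1) the surplus under the uniform target is

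$$(1+\xi)\left(1-\left(\tfrac{\eta}{1+t}\right)^{\beta/(1+\beta)}\right).$$

In the baseline, the dataset $(0,\xi^{-1/2})$ earns a profit that tends to 1 as $\xi\to0$. Take $\eta$ near 1 and $t$ near 0, and then $\xi$ small. Arbitrarily weak transfer raises the cost of fairness from zero to nearly the whole surplus.

In this example the market still forms. One might hope that a well-chosen target always preserves formation, at least when every group is already well served. Our main theorem rules this out.

**Theorem 6.1.** Fix $\beta>0$, $v>1$, and $\nu\in\{1,\frac12\}$. For every sufficiently large $k$ there are a transfer matrix $A$, values $\rho>0$, and a finite family of cost vectors such that, with one seller:

1. For each cost vector in the family, some baseline equilibrium gives every group a positive number of samples and accuracy at least $\mathcal G(v)$.
2. For every target $\gamma$, all but an $o(1)$ fraction of the family satisfies
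$$S(\gamma)\ge\left(\nu(1+\beta)v^{-1-\beta}-o(1)\right)\ln k.$$

The $o(1)$ terms vanish as $k\to\infty$, uniformly in $\gamma$. If $\nu=\frac12$, then $A$ is symmetric and positive semidefinite. If $v\ge m$, the statement also holds for $M$ sellers, with the bound in (2) of this list divided by $M$.

We prove this in Appendix (A.4). The buyers and the matrix are the same throughout the family, so knowing them does not help. Randomization does not help either: by averaging, any lottery over targets suffers the bound with probability $1-o(1)$ at some cost vector.

The construction divides the groups into blocks, one of which is cheap. In the baseline, the seller mass-produces that block, and weak transfer serves the other blocks evenly. Transfer *within* a block is spread over many orders of magnitude. Starting from even exposure, a few samples of an expensive block help at all these magnitudes at once, so they are worth a high cost. Under a fixed target, only a narrow range of magnitudes earns much per sample at any scale of production. The other groups are either saturated or have too little exposure to learn.

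The constants in Theorem (6.1) cannot be improved as $v\downarrow1$.

**Theorem 6.2.** For every transfer matrix $A$ and every $M$, every fully-forming market satisfies

$$S(u)\le\Lambda+(1+\beta)\ln k.$$

If $A$ is symmetric, there is a target $\gamma$, depending only on $A$, such that every fully-forming market satisfies

$$S(\gamma)\le\Lambda+(1+\beta)\ln(1+\sqrt k).$$

We prove this in Appendix (A.5). The second target comes from a linear program that evens out exposures. Together, the two theorems determine the worst case.

**Corollary 6.1.** Fix $\beta$. With the inner supremum taken over all fully-forming markets with transfer matrix $A$,

$$\sup_A\ \inf_\gamma\ \sup_{\rho,\kappa,M}S(\gamma)=(1+\beta+o(1))\ln k .$$

Over symmetric matrices the value is $\left(\frac{1+\beta}2+o(1)\right)\ln k$. Both estimates remain valid if the target may depend on $\rho$ and $M$.

The uniform target thus loses its safety, but remains asymptotically optimal against arbitrary transfer.

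## 7 Backfire can be removed, at an exact price

Since no target is safe, a marketplace that must never backfire needs a different kind of intervention. It could tolerate unbalanced data while the market is small. But it does not know the costs, so a seller who could afford balance may imitate one who cannot.

**Definition 7.1.** (Rule) A *rule* assigns to each dataset $x$ a training set $\Phi(x)\le x$ and a payout $F(x)\in[0,R(\Phi(x))]$, where $F$ is nondecreasing. Sellers may produce any datasets, and $F$ replaces $R$ in (2). The rule is fixed before bidding and may depend on every parameter except $\kappa$. An equilibrium is *balanced* if $\Phi(X)$ is a positive multiple of $\gamma$.

**Definition 7.2.** (Safety) For $0<\eta\le1$, a rule is *$\eta$-safe* if the market forms under it at costs $\kappa$ whenever the baseline forms at costs $\kappa/\eta$.

A 1-safe rule never backfires. A smaller $\eta$ permits backfire in markets with thin margins. Let $\ell\in(1,m]$ solve $q(\ell)=\eta c$, and put $\phi=\mathcal G(\ell)$. For $\eta=1$ this gives $\phi=\beta/(1+\beta)$.

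**Definition 7.3.** (Capped rule) Let $\operatorname{bal}(x)=(\min_g x_g/\gamma_g)\,\gamma$. If $R(\operatorname{bal}(x))>\phi\|\rho\|$, the *capped rule* trains on $\operatorname{bal}(x)$. Otherwise it trains on $tx$, for the largest $t\le1$ with $R(tx)\le\phi\|\rho\|$. It pays out all revenue, so

$$F(x)=\max\big\{R(\operatorname{bal}(x)),\ \min\{R(x),\phi\|\rho\|\}\big\}.$$

Write $W(\gamma)=\max_{n\ge0}\{R(n\gamma)-n\kappa^\top\gamma\}$ for the largest joint profit from balanced production.

**Theorem 7.1.** For all $A$, $\gamma$, $M$, and $\eta$, the capped rule is $\eta$-safe. If $W(\gamma)>\phi\|\rho\|$, then the market forms, and every equilibrium is balanced and has revenue at least $W(\gamma)$.

We prove this in Appendix (A.6). No equally safe rule has a lower threshold.

**Theorem 7.2.** For all $\gamma$, $M$, $\eta$, and $0<\phi'<\phi$, there is a market without transfer in which $W(\gamma)=\phi'\|\rho\|$ and no $\eta$-safe rule has a balanced equilibrium.

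We prove this in Appendix (A.7). To express the price as growth, take $A=I$ and $\gamma=u$. When $S(u)\le1$, Equation (1) gives $W(u)/\|\rho\|=1-S(u)^{\beta/(1+\beta)}$. This exceeds $\beta/(1+\beta)$ exactly when $S(u)<1/\Lambda$.

**Corollary 7.1.** Without transfer, the 1-safe capped rule achieves uniform balance once the market exceeds $\Lambda=(1+\beta)^{1+1/\beta}$ times the size at which it first forms under the uniform intervention. No rule that never backfires guarantees a smaller factor.

The factor is $27/8$ for $\beta=\frac12$ and $4$ for $\beta=1$, for any numbers of groups and sellers.

## 8 Limitations and Discussion

Several restrictions bound the scope of these results.

- Transfer is linear and nonnegative, all tasks share one learning curve, and sellers share their costs.
- Theorem (6.1) is an asymptotic worst case. Most of its groups have few samples of their own in the baseline. We obtain the sharp constant with one seller, and leave open the exact dependence on $M$.
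- The lower bounds need uncertainty about costs. A marketplace that knew them could adopt the baseline demographics as its target.
- The capped rule balances the training set, possibly by discarding samples. Theorem (7.2) does not cover auctions that use competing sellers to learn their common costs.

Our results do not contradict the finding of [1] that the cost of fairness vanishes under unbounded growth. They concern the period before that limit. Without transfer, seeing data produced for every group certifies that a market can bear equal shares. With transfer, that evidence can fall short by a factor logarithmic in the number of groups, and by no more.

## A Proofs

### A.1 Proof of Lemma (4.1)

A seller who produces nothing has utility 0, so equilibrium utilities are nonnegative. They sum to $F(X)-\kappa^\top X$, which proves the first claim.

For the second, define

$$P=\sum_{\emptyset\ne T\subseteq[M]}\frac{(|T|-1)!\,(M-|T|)!}{M!}\,F(x^{(T)})-\kappa^\top x^{([M])}.$$

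Both $P$ and seller $j$'s utility equal $\sum_{T\not\ni j}c_TF(x^{(T\cup\{j\})})-\kappa^\top x^{(j)}$, up to terms that do not involve $x^{(j)}$. So every maximizer of $P$ over permitted profiles is an equilibrium. A maximizer exists because $F$ is bounded and continuous and $\kappa>0$.

The zero profile has $P=0$, and the profile $(x,0,\dots,0)$ has $P=F(x)-\kappa^\top x\ge0$. Hence some maximizer is nonzero. ∎

### A.2 Two inequalities for the learning curve

We will use the identity

$$\frac{R(n\gamma)}n=\sum_g w_g\,q(a_gn),\qquad\text{where } a=A\gamma \text{ and } w_g=\rho_ga_g. \tag{3}$$

**Fact A.1.** If $w\ge0$, $a>0$, and $\max_g a_g/\min_g a_g\le K$, then

$$\max_{n>0}\sum_gw_g\,q(a_gn)\ge\frac{c\|w\|}{1+(\ln K)/m}.$$

*Proof.* Rescale so that every $a_g\in[1,K]$. For $z\in[1,K]$,

$$\int_{1/K}^1q(zn)\frac{dn}n=\int_1^z(y^{-2}-y^{-2-\beta})\,dy=\frac\beta{1+\beta}-\frac1z+\frac{z^{-1-\beta}}{1+\beta}=cm-m\,q(mz).$$

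Let $\mu$ have a unit atom at $m$ and density $1/(mn)$ on $[1/K,1]$. The display says that $\int q(zn)\,d\mu(n)=c$. Therefore $\sum_gw_gq(a_gn)$ has $\mu$-integral $c\|w\|$. The total mass of $\mu$ is $1+(\ln K)/m$, and the claim follows. ∎

**Fact A.2.** If the logarithms of $y_1,\dots,y_J>0$ are pairwise at least $\delta$ apart, then $\sum_iq(y_i)\le c(1+m/\delta)$.

*Proof.* For $0<h<c$, the set $\{z:q(e^z)>h\}$ is an interval, of length $I(h)$ say. It contains at most $1+I(h)/\delta$ of the points $\ln y_i$. Integrate over $h\in(0,c)$, using $\int_0^cI(h)\,dh=\int q(e^z)\,dz=cm$. ∎

### A.3 Proof of Theorem (5.1)

When $A=I$, the baseline splits into one game for each group. Applying Lemma (4.1) to each, the market fully forms exactly when $\kappa_g\le c\rho_g$ for all $g$.

In the notation of (3), a fully-forming market therefore has $\kappa^\top\gamma\le c\|w\|$. Fact (A.1) gives $S(\gamma)\le1+(\ln K)/m$. Taking $n=m/\gamma_g$ for a group with the largest $w_g$ gives $R(n\gamma)/n\ge c\|w\|/k$, so $S(\gamma)\le k$.

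For the lower bound, number the groups $1,\dots,k$ and put $\delta=(\ln K)/(k-1)$. Take $\gamma_g$ proportional to $e^{-\delta g}$, with $\rho_g=1/\gamma_g$ and $\kappa_g=c\rho_g$. The market fully forms, and $\kappa^\top\gamma=ck$. By (3) and Fact (A.2), $R(n\gamma)/n\le c(1+mk/\ln K)$ for all $n$. Dividing gives the bound. ∎

### A.4 Proof of Theorem (6.1)

We first build the groups and the matrix, and bound the revenue of every dataset. We then choose costs that make a prescribed dataset satisfy the first-order conditions. Since $\mathcal G$ is not concave, we must also prove that this dataset is a global optimum. High-value *anchor* groups ensure this.

**Step 1: The groups.** Let $L$ be a large integer and put $\delta=L^{-1/2}$. There are $L$ blocks. Each block has *ordinary* levels $i=1,\dots,L$ and one *anchor* level $i=o$. Set

$$r_i=e^{-\delta i}\ \ (1\le i\le L),\qquad r_o=\frac{r_L}{L^2},\qquad b_i=\begin{cases}1&\text{if }\nu=1,\\ r_i&\text{if }\nu=\tfrac12.\end{cases}$$

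Thus $r_ib_i=r_i^{1/\nu}$ at every level. A group $g$ inherits the numbers $r_g$ and $b_g$ of its level.

In each block, level $i$ contains at least $1/(r_ib_i)$ groups, which share the total value $1/r_i$ equally. In particular, $0<\rho_g\le b_g$.

This requires at most $2L(L+1)r_o^{-1/\nu}=\exp(\sqrt L/\nu+O(\ln L))$ groups. Given $k$, take the largest $L$ for which this bound is at most $k$, and enlarge one level to obtain exactly $k$ groups. Then

$$\sqrt L=(\nu-o(1))\ln k. \tag{4}$$

**Step 2: The matrix.** Put $\theta_g=1$ for anchors and $\theta_g=1/m$ for ordinary groups. Choose $t>0$ with $t\le1-e^{-\delta}$ and $t\|\rho\|\le\min_gb_g$. Set $A_{gg}=1$ and, for $g\ne h$,

$$A_{gh}=t\theta_g\theta_h+r_gb_h\,\mathbf 1[g\text{ and }h\text{ lie in the same block}].$$

These entries lie in $[0,1]$, as does $d_g=1-t\theta_g^2-r_gb_g$. If $\nu=\frac12$, then $A$ is a nonnegative diagonal matrix plus a sum of matrices of the form $zz^\top$. It is therefore symmetric and positive semidefinite.

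For a dataset $x$ and a block $\sigma$, write

$$f(x)=t\,\theta^\top x,\qquad p_\sigma(x)=\sum_{h\in\sigma}b_hx_h,\qquad p(x)=\sum_\sigma p_\sigma(x).$$

A group $g\in\sigma$ has exposure

$$(Ax)_g=\theta_gf(x)+r_gp_\sigma(x)+d_gx_g. \tag{5}$$

**Step 3: A bound on revenue.** By (5) and the Lipschitz property,

$$R(x)\le\sum_\sigma\sum_i\frac{\mathcal G(r_ip_\sigma(x))}{r_i}+\beta\sum_g\rho_gx_g+\beta\|\rho\|f(x),$$

where $i$ ranges over all $L+1$ levels. If $p_\sigma(x)>0$, the inner sum equals $p_\sigma(x)\sum_iq(r_ip_\sigma(x))$, and Fact (A.2) applies. Otherwise it is zero. Each of the last two terms is at most $\beta p(x)$, by $\rho_g\le b_g$ and the choice of $t$. Hence, for every $x$,

$$R(x)\le\left(cm\sqrt L+c+2\beta\right)p(x). \tag{6}$$

**Step 4: The costs.** The family has one cost vector for each block $\tau$. Let $x^*$ be constant on $\tau$, with $t\sum_{h\in\tau}\theta_hx_h^*=vm$, and let it equal $\xi>0$ elsewhere. Put $y^*=Ax^*$.

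By (5), ordinary groups have $y_g^*\ge v$ and anchors have $y^*_g\ge vm$. Anchors in the same block have equal exposure. As $\xi\to0$, the exposures of ordinary groups outside $\tau$ tend to $v$. Fix $\xi$ so that they are all at most $v+\delta$. Define

$$\lambda_g=\rho_g\mathcal G'(y_g^*),\qquad\kappa=A^\top\lambda>0.$$

**Step 5: The dataset $x^*$ maximizes baseline profit.** For any dataset $x$, with $y=Ax$, the seller's profit is

$$R(x)-\kappa^\top x=\sum_g\rho_g\psi_g(y_g),\qquad\text{where }\psi_g(z)=\mathcal G(z)-\mathcal G'(y_g^*)z.$$

By concavity, $y_g^*$ maximizes $\psi_g$ on $[1,\infty)$. We also have

$$\psi_g(y_g^*)=1-(1+\beta)(y_g^*)^{-\beta}\ge-\beta.$$

If $y_g^*\ge m$, this value is nonnegative, while $\psi_g\le0$ on $[0,1]$. In that case $y_g^*$ maximizes $\psi_g$ on all of $[0,\infty)$. This applies to every anchor.

Fix a block $\sigma$. We show that it contributes no more to the profit at $x$ than at $x^*$. If all its ordinary groups have $y_g\ge1$, this holds term by term.

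Otherwise some ordinary group in $\sigma$ has $y_g<1$, and (5) gives

$$f(x)/m+r_Lp_\sigma(x)<1.$$

The block has at least $1/(r_ob_o)$ anchors, so the mean of $x_g$ over them is at most $r_op_\sigma(x)$. Their mean exposure is therefore at most

$$f(x)+2r_op_\sigma(x)\le m\left(f(x)/m+r_Lp_\sigma(x)\right)<m.$$

Let $y_o^*$ be their common exposure at $x^*$, and let $\psi_o$ be their common function. We have $\psi_o(z)\le(c-\mathcal G'(y_o^*))z$ for all $z\ge0$. The slope is positive, and equality holds at $z=m$. So the mean of $\psi_o(y_g)$ over these anchors is at most $\psi_o(m)$. Furthermore,

$$\psi_o(y_o^*)-\psi_o(m)=\int_m^{y_o^*}\!\big(\mathcal G'(z)-\mathcal G'(y_o^*)\big)dz\ \ge\ \int_m^{vm}\!\big(\mathcal G'(z)-\mathcal G'(vm)\big)dz=:\zeta,$$

where $\zeta>0$ depends only on $\beta$ and $v$.

Relative to $x^*$, the anchors of $\sigma$ thus lose at least $\zeta/r_o=\zeta L^2/r_L$. The ordinary groups of $\sigma$ have total value at most $L/r_L$. Since $\psi_g\le1$ and $\psi_g(y_g^*)\ge-\beta$, they gain at most $(1+\beta)L/r_L$. The loss is at least the gain once $L\ge(1+\beta)/\zeta$.

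Hence $x^*$ is a baseline equilibrium. It has $x^*_g>0$ and $y_g^*\ge v$ for all $g$, which proves part 1.

**Step 6: Every target is expensive.** Fix $\gamma$. In $\kappa^\top\gamma=\lambda^\top A\gamma$, keep only the ordinary groups outside $\tau$, and only the middle term of (5). Each ordinary level of a block $\sigma\ne\tau$ contributes at least $\mathcal G'(v+\delta)p_\sigma(\gamma)$. Therefore

$$\kappa^\top\gamma\ge L\,\mathcal G'(v+\delta)\big(p(\gamma)-p_\tau(\gamma)\big).$$

At most $\sqrt L$ of the $L$ blocks have $p_\tau(\gamma)>\delta p(\gamma)$. For every other $\tau$, Inequality (6) yields

$$S(\gamma)\ge\frac{(1-\delta)L\,\beta(v+\delta)^{-1-\beta}}{cm\sqrt L+c+2\beta}=(1-o(1))(1+\beta)v^{-1-\beta}\sqrt L.$$

Together with (4), this proves part 2.

**Step 7: Several sellers.** Suppose $v\ge m$. Let each of $M$ sellers produce $x^*$, and redefine

$$\lambda_g=\frac{\rho_g}M\sum_{j=1}^M\mathcal G'(jy_g^*),\qquad\kappa=A^\top\lambda.$$

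A seller who switches to a dataset with exposures $y$ has utility

$$\frac1M\sum_{j=1}^{M}\sum_g\rho_g\Big[\mathcal G((j-1)y_g^*+y_g)-\mathcal G((j-1)y_g^*)-\mathcal G'(jy_g^*)y_g\Big].$$

As shown in Step 5, the tangent to $\mathcal G$ at any point of $[m,\infty)$ lies above $\mathcal G$ on $[0,\infty)$. So each bracket is maximized at $y_g=y_g^*$, and the profile is an equilibrium. Each $\lambda_g$ is at least $1/M$ times its previous value, so Step 6 loses at most a factor $M$. ∎

### A.5 Proof of Theorem (6.2)

Take a baseline equilibrium with samples of every group. Fix a group $h$ and a seller $j$ with $x_h^{(j)}>0$. Dropping these samples saves $\kappa_hx_h^{(j)}$. By (2) and the Lipschitz property, it reduces the seller's payment by at most $\beta x_h^{(j)}\sum_g\rho_gA_{gh}$. Hence $\kappa\le\beta A^\top\rho$.

In the notation of (3), it follows that $\kappa^\top\gamma\le\beta\|w\|$ for every target. If the coordinates of $A\gamma$ are within a factor $K$ of one another, Fact (A.1) gives

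$$S(\gamma)\le\frac\beta c\left(1+\frac{\ln K}m\right)=\Lambda+(1+\beta)\ln K. \tag{7}$$

The coordinates of $Au$ lie in $[1/k,1]$, which proves the first claim.

Now let $A$ be symmetric. We claim that some $z\ge0$ satisfies $\mathbf 1\le Az\le\sqrt k\,\mathbf 1$. If not, Farkas' lemma gives vectors $y,y'\ge0$ with $Ay\le Ay'$ and $\|y\|>\sqrt k\,\|y'\|$. But $A$ is symmetric, with unit diagonal and entries in $[0,1]$, so

$$\frac{\|y\|^2}k\le\sum_gy_g^2\le y^\top Ay\le y^\top Ay'=y'^\top Ay\le y'^\top Ay'\le\|y'\|^2.$$

This is a contradiction.

Take $\gamma$ proportional to $z+u>0$. The coordinates of $A(z+u)$ lie in $[1,1+\sqrt k]$, and (7) proves the second claim. ∎

### A.6 Proof of Theorem (7.1)

The payout $F$ is bounded, continuous, and nondecreasing, so Lemma (4.1) applies.

**Safety.** Suppose the baseline forms at costs $\kappa/\eta$. Then some $x\ne0$ has $\kappa^\top x\le\eta R(x)$. If $R(x)\le\phi\|\rho\|$, then $F(x)=R(x)\ge\kappa^\top x$, and the market forms.

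Otherwise write $R(x)=\|\rho\|\mathcal G(n)$ with $n>\ell$, and put $t=\ell/n<1$. For all $y\ge0$ we have $1-\mathcal G(ty)\le t^{-\beta}(1-\mathcal G(y))$. Summing over groups with weights $\rho_g$ gives

$$\|\rho\|-R(tx)\le t^{-\beta}n^{-\beta}\|\rho\|=(1-\phi)\|\rho\|.$$

So $F(tx)\ge\phi\|\rho\|$. The cost of $tx$ satisfies

$$t\kappa^\top x\le\ell\eta\,q(n)\|\rho\|\le\ell\eta c\|\rho\|=\phi\|\rho\|.$$

Again the market forms.

**Balance.** Suppose $W(\gamma)>\phi\|\rho\|$, and let $n$ attain $W(\gamma)$. Since $F(n\gamma)=R(n\gamma)>n\kappa^\top\gamma$, the market forms.

In any equilibrium, a seller could add $n\gamma$ to its dataset. Every coalition containing that seller would then be worth at least $R(n\gamma)$, and was previously worth at most $F(X)$. This deviation is not profitable, so

$$R(n\gamma)-F(X)\le n\kappa^\top\gamma.$$

Thus $F(X)\ge W(\gamma)>\phi\|\rho\|$. The capped rule pays more than $\phi\|\rho\|$ only when it trains on $\operatorname{bal}(X)\ne0$. ∎

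### A.7 Proof of Theorem (7.2)

Take $A=I$ and $\rho=(1,0,\dots,0)$. Since $k\ge2$, we can choose $\kappa>0$ with

$$\kappa^\top\gamma=c\gamma_1(1-\phi')^{1+1/\beta}\qquad\text{and}\qquad\kappa_1<\frac{\eta c(\phi-\phi')}M.$$

By (1), $W(\gamma)=\phi'$. Fix any $\eta$-safe rule.

We first show that the rule must pay well for some dataset that consists almost entirely of group 1. Consider the auxiliary costs $\tilde\kappa=(\eta c,C,\dots,C)$, with $C>0$. The baseline forms at costs $\tilde\kappa/\eta$, because $(m,0,\dots,0)$ breaks even. By safety and Lemma (4.1), some $z\ne0$ satisfies

$$0<\tilde\kappa^\top z\le F(z)\le\mathcal G(z_1)<1.$$

It follows that $q(z_1)\ge\eta c$, so $z_1\ge\ell$ and $F(z)\ge\eta c\ell=\phi$. It also follows that $z_1\le1/(\eta c)$, and that $z_g\le1/C$ for $g\ne1$.

Return to the true costs $\kappa$, under which the rule is the same. In any equilibrium, a seller could switch to $z$. Since $F$ is nondecreasing and $c_\emptyset=1/M$, it would be paid at least $F(z)/M$. Its equilibrium utility is therefore at least

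$$\frac\phi M-\frac{\kappa_1}{\eta c}-\frac{\|\kappa\|}C.$$

Let $C\to\infty$ and sum over the sellers. Total profit is at least $\phi-M\kappa_1/(\eta c)>\phi'$.

If the equilibrium were balanced, with $\Phi(X)=n\gamma\le X$, total profit would be

$$F(X)-\kappa^\top X\le R(n\gamma)-n\kappa^\top\gamma\le W(\gamma)=\phi'.$$

This is a contradiction. ∎
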